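# Keeping the Savings of Constrained System-Optimal Routing under Tighter Fairness Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained system optimum minimizes total travel time over the routes whose equilibrium travel time is at most $\varphi$ times the shortest one. Schulz and Stier-Moses [Networks 48 (2006), 223–234] showed that it costs no more than a user equilibrium and has unfairness at most $\gamma$, where $\gamma$ bounds the ratio of marginal cost to latency. For convex, nondecreasing, differentiable latencies and $\gamma\ge2$, we extend this guarantee to a full tradeoff. Whenever $1\le\varphi<\theta\le\gamma$, every instance has a flow on the same routes that has unfairness at most $\theta$ and keeps an explicit share $\sigma(\gamma,\varphi,\theta)>0$ of the time saved by the constrained system optimum. No positive share is possible in general when $\theta\le\varphi<\gamma$. Our flow also keeps every user within a factor $\theta$ of the fastest permitted route, and for this stronger property $\sigma$ is best possible for all parameters. For unfairness alone, $\sigma$ is best possible for affine latencies, and otherwise within a factor that tends to one as $\gamma$ grows. The flow is obtained as a fixed point. A single convex program produces it if $\varphi=1$, or if no arc is slower at equilibrium than $(\theta-1)/(\varphi-1)$ times its free-flow time.

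**Keywords:** route guidance; traffic assignment; unfairness; approximate equilibria; selfish routing

## 1. INTRODUCTION

A route-guidance system is worth operating only if it saves time compared with unguided traffic, and drivers will follow it only if it treats them evenly. Jahn et al. [11] addressed both requirements by fixing a *normal length* for every arc, discarding the paths whose normal length exceeds the shortest by more than a tolerance factor $\varphi$, and minimizing total travel time over the rest. The result is called a *constrained system optimum*. Schulz and Stier-Moses [15] analyzed this method. With equilibrium travel times as normal lengths, its output is never more costly than a user equilibrium. Moreover, the travel times of two users of the same origin–destination (OD) pair differ by a factor of at most $\gamma$, where $\gamma=p+1$ for polynomial latencies of degree $p$ with nonnegative coefficients.

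This fairness bound equals 5 for the quartic latencies common in transportation planning, and it is attained even when $\varphi=1$. Later work [2, 4, 7, 12] constructed flows of any prescribed unfairness $\theta<\gamma$ and determined their worst-case cost relative to a system optimum. Those bounds do not say how much of the benefit of guidance is kept. For quartic latencies and $\theta=2$, the worst-case ratio is about 1.37. On a network whose equilibrium is within 37% of optimal, it is met by giving no guidance at all.

In this article, we measure a flow by its *savings*, the amount by which it costs less than a user equilibrium. We assume convex, nondecreasing, differentiable latencies and equilibrium normal lengths. For each $\theta$ with $\varphi<\theta\le\gamma$, we show that every multicommodity instance has a flow of unfairness at most $\theta$ that respects the user constraints and keeps a share $\sigma(\gamma,\varphi,\theta)>0$ of the savings of the constrained system optimum. For affine latencies,

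$$\sigma=1-\left(\frac{\varphi(2-\theta)}{\theta(2-\varphi)}\right)^2 .$$

At $\theta=\gamma$ the share is 1, which recovers the guarantee of [15] for convex latencies. With $\varphi=1.02$, the unfairness bound for quartic latencies can be lowered from 5 to 3 while keeping 78% of the savings, or to 2 while keeping 54%. If $\theta\le\varphi<\gamma$, all savings may be lost. The tolerance factor, which does not appear in the fairness bound of [15], is therefore the exact threshold above which a fixed share can be guaranteed.

Section 2 states the main theorem, compares it with earlier work, and presents tight instances. These show that $\sigma$ is best possible when users compare their route with the fastest permitted route. When users compare only with one another, they show that $\sigma$ is best possible for affine latencies and asymptotically best possible for large $\gamma$. Section 3 constructs the flow and bounds its savings. Section 4 proves that it is fair and gives conditions under which a convex program finds it.

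## 2. PRELIMINARIES

An instance consists of a finite directed multigraph with arc set $A$, a set $K$ of OD pairs with demands $d_k>0$, and a latency function $\ell_a:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ for each arc. Let $\mathcal P_k\neq\emptyset$ be the set of simple paths of OD pair $k$, and let $\mathcal P:=\bigcup_k\mathcal P_k$. A *flow* is a vector $(x_P)_{P\in\mathcal P}\ge0$ with $\sum_{P\in\mathcal P_k}x_P=d_k$ for all $k$. We write

$$x_a:=\sum_{P\ni a}x_P,\qquad \ell_P(x):=\sum_{a\in P}\ell_a(x_a),\qquad C(x):=\sum_{a\in A}x_a\ell_a(x_a).$$

A flow is *on* $\mathcal Q\subseteq\mathcal P$ if it uses only paths in $\mathcal Q$. We put $\mathcal Q_k:=\mathcal Q\cap\mathcal P_k$.

The marginal cost of a latency function $\ell$ is $\ell^*(x):=\ell(x)+x\ell'(x)$. Fix a real number $\gamma\ge2$ and put $p:=\gamma-1$. Let $\mathcal L_\gamma$ be the set of convex, nondecreasing, differentiable latency functions with $\ell^*\le\gamma\ell$. It contains all polynomials of degree at most $p$ with nonnegative coefficients. Nothing is lost by taking $\gamma\ge2$: a nonconstant convex nondecreasing function is unbounded and satisfies $x\ell'(x)\ge\ell(x)-\ell(0)$, so it admits no smaller value. For $\ell\in\mathcal L_\gamma$, the function $\ell^*$ is continuous and nondecreasing, so $x\ell(x)$ is convex. Since $x\ell'(x)\le p\ell(x)$, the function $\ell(x)/x^p$ is nonincreasing:

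$$\ell(y)\le (y/x)^p\,\ell(x)\qquad\text{for }0<x\le y. \tag{2.1}$$

Throughout, $f$ is a user equilibrium. That is, it routes OD pair $k$ only along paths of latency $L_k:=\min_{P\in\mathcal P_k}\ell_P(f)$. An equilibrium exists, and its arc latencies are unique [3]. They serve as normal lengths. For a tolerance factor $\varphi\ge1$, the *feasible* paths are

$$\mathcal P^\varphi_k:=\{P\in\mathcal P_k:\ell_P(f)\le\varphi L_k\},\qquad \mathcal P^\varphi:=\bigcup_{k\in K}\mathcal P_k^\varphi .$$

A constrained system optimum $f^\varphi$ minimizes $C$ among the flows on $\mathcal P^\varphi$. The *savings* of a flow $x$ are

$$S(x):=C(f)-C(x).$$

Because $f$ is a flow on $\mathcal P^\varphi$, we have $S(f^\varphi)\ge0$.

We use two notions of fairness. A flow $x$ is *$\theta$-fair* if $\ell_Q(x)\le\theta\ell_R(x)$ for any two flow-carrying paths $Q,R$ of the same OD pair. This means that its unfairness, in the sense of [15], is at most $\theta$. A flow on $\mathcal Q$ is *$\theta$-stable on $\mathcal Q$* if the same inequality holds for every flow-carrying $Q\in\mathcal Q_k$ and every $R\in\mathcal Q_k$, used or not. Every $\theta$-stable flow is $\theta$-fair. The flows that are $\theta$-stable on $\mathcal P$ are the usual $\theta$-approximate equilibria.

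For $1\le\varphi<\theta\le\gamma$, define

$$\mu:=\frac{\gamma-\theta}{\theta-\varphi},\qquad \nu:=\varphi\mu,\qquad\text{so that}\qquad 0\le\mu\le\nu\quad\text{and}\quad\theta(1+\mu)=\gamma+\nu. \tag{2.2}$$

Let $\psi(t):=\nu-pt^p/(1-t^p)$ for $0\le t<1$. Note that $\psi(t)\ge0$ exactly when $t^p\le\nu/(\nu+p)$. Set

$$\eta:=\max\left\{\frac{t\,\psi(t)}{1+\psi(t)}\;:\;0\le t\le\Big(\frac{\nu}{\nu+p}\Big)^{1/p}\right\},\qquad \sigma=\sigma(\gamma,\varphi,\theta):=1-\eta. \tag{2.3}$$

Our main result is the following. It is proved in Sections 3 and 4.

**Theorem 2.1.** *Let $\gamma\ge2$ and $1\le\varphi<\theta\le\gamma$. Consider an instance with latency functions in $\mathcal L_\gamma$, and a path set $\mathcal Q$ with $\mathcal P^\varphi\subseteq\mathcal Q\subseteq\mathcal P$. Then there is a flow $h$ that is $\theta$-stable on $\mathcal Q$, and hence $\theta$-fair, with*

$$S(h)\ge\sigma\,S(f^\varphi).$$

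With $\mathcal Q=\mathcal P^\varphi$, the flow obeys the same user constraints as $f^\varphi$. With $\mathcal Q=\mathcal P$, it is a $\theta$-approximate equilibrium of the whole network. Table 1 lists some values of $\sigma$.

TABLE 1. The share $\sigma$ for $\varphi=1.02$, rounded to two digits.

| $\theta$ | 1.25 | 1.5 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| affine ($\gamma=2$) | 0.61 | 0.88 | 1 | | | |
| quartic ($\gamma=5$) | 0.19 | 0.34 | 0.54 | 0.78 | 0.92 | 1 |

We will need these properties of $\eta$.

**Lemma 2.2.** *(a) $(t-\eta)\psi(t)\le\eta$ for all $t\in[\eta,1)$.*

*(b) $\big(\frac{\nu}{\nu+2}\big)^2\le\eta\le\frac{\nu}{\nu+1}$, with equality on the left if $p=1$. In particular, $\sigma>0$.*

**Proof.** Part (a) is trivial if $\psi(t)<0$. Otherwise it is the inequality $t\psi(t)\le\eta(1+\psi(t))$, which holds by (2.3).

The upper bound in (b) follows from $\psi\le\nu$, and it settles the case $\nu=0$. Let $\nu>0$ and $\lambda:=\nu/(\nu+2)$. Bernoulli's inequality gives $\lambda^{-p}-1\ge2p/\nu$, so $\psi(\lambda)\ge\nu/2$. Taking $t=\lambda$ in (2.3) yields $\eta\ge\lambda^2$. For $p=1$, the reverse inequality follows from the identity

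$$(1-t)\big[\lambda^2(1+\psi(t))-t\psi(t)\big]=(1+\nu)(t-\lambda)^2. \qquad ∎$$

For $\gamma=2$ we have $\nu/(\nu+2)=\varphi(2-\theta)/(\theta(2-\varphi))$, which gives the formula in the introduction.

### 2.1. The Price of Fairness

The constant $\gamma$ goes back to Roughgarden [14] and Correa et al. [9], who used it to bound the unfairness of system optima. Schulz and Stier-Moses [15, Theorem 4.1] proved the bound for constrained system optima, without assuming convexity.

The cost of a smaller bound $\theta$ has mostly been studied as a worst-case ratio. Put

$$\beta_p:=\max_{0\le y\le1}(y-y^{p+1})=p(p+1)^{-1-1/p}.$$

For polynomials of degree $p$ with nonnegative coefficients and $1\le\theta\le p+1$, Christodoulou et al. [7] showed that some $\theta$-approximate equilibrium costs at most $[\theta(1-\beta_p\theta^{1/p})]^{-1}$ times as much as a system optimum, and that this ratio is tight. Bonifaci et al. [4] obtained corresponding bounds for tolls capped at a multiple of the latency. Basu et al. [2] applied both techniques to several notions of fair flow.

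The ratio of [7] and Theorem 2.1 do not imply one another. The former compares with the unconstrained optimum, but certifies savings only when the equilibrium is very inefficient. The latter certifies savings whenever the constrained system optimum has any. For polynomial latencies and $\mathcal Q=\mathcal P$, the cheaper of the two flows satisfies both guarantees.

The work closest to ours is that of Jalota et al. [12]. Their *interpolated assignment* is the equilibrium for the arc costs $\ell_a(x)+\alpha x\ell_a'(x)$, where $0\le\alpha\le1$. For polynomials of degree $p$, it is $(1+\alpha p)$-fair. They also prove that its savings are nonnegative, and bound its excess cost on a given instance in terms of the Beckmann potential. Remark (2) below shows that, for $1<\varphi<\theta<\gamma$, no choice of $\alpha$ guarantees a $\theta$-fair flow with a fixed positive share of $S(f^\varphi)$.

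Angelelli et al. [1] impose fairness constraints on experienced travel times by mixed-integer programming. Su et al. [16] study an average version of unfairness. Cheng and Jiang [6] determine the most that an approximate equilibrium can save relative to an exact one, whereas we bound from below what can be saved on each instance.

### 2.2. Tight Instances

All paths of the instances in this section are feasible, so the choice of $\mathcal Q$ plays no role. We begin with Pigou's network [13].

**Lemma 2.3.** *Let $1\le\varphi<\gamma$, and route one unit of demand over two parallel arcs with latencies $x^p$ and $\varphi$. Then $S(f^\varphi)>0$, and the following hold.*

*(a) If $1\le\theta\le\varphi$, no $\theta$-fair flow has positive savings.*

*(b) If $\gamma=2$ and $\varphi<\theta\le2$, every $\theta$-fair flow has savings at most $\sigma S(f^\varphi)$.*

**Proof.** The equilibrium uses only the first arc, and both arcs are feasible. Sending $x$ units along the first arc saves $1-x^{p+1}-\varphi(1-x)$. This strictly concave function vanishes at $x=1$ and is maximized at $(\varphi/\gamma)^{1/p}<1$. Hence $S(f^\varphi)>0$.

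The choices $x=0$ and $x=1$ have no positive savings. Any other $\theta$-fair flow satisfies $\varphi/\theta\le x^p<1$, which proves (a).

For $p=1$, the savings equal $(1-\varphi/2)^2-(x-\varphi/2)^2$. Over $x\ge\varphi/\theta$, they are largest at $x=\varphi/\theta$, where they equal $\sigma(1-\varphi/2)^2=\sigma S(f^\varphi)$. ∎

For larger $\gamma$, we add an arc that is shared with a second OD pair.

**Theorem 2.4.** *Let $\gamma\ge2$, $1\le\varphi<\theta<\gamma$, and $\varepsilon>0$. Each of the following holds for some instance with three arcs, latencies of the form $r+qx^p$ with $q,r\ge0$, and $S(f^\varphi)>0$.*

*(a) Every $\theta$-stable flow has savings at most $(\sigma+\varepsilon)S(f^\varphi)$.*

*(b) Every $\theta$-fair flow has savings at most $(\sigma/\beta_p+\varepsilon)S(f^\varphi)$.*

**Proof.** Let $t$ attain the maximum in (2.3). Since $\nu(\theta-\varphi)=\varphi(\gamma-\theta)\le\varphi p$, we have $t^p\le\nu/(\nu+p)\le\varphi/\theta$. Therefore

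$$B:=\frac{\varphi-\theta t^p}{\theta-\varphi}\ge0,\qquad\text{and}\qquad\theta(t^p+B)=\varphi(1+B).$$

Let $M>0$. Take arcs $(1,2)$, $(2,3)$, and $(1,3)$ with latencies $x^p$, $B\,(x/(M+1))^p$, and $\varphi(1+B)$, respectively. OD pair $(1,3)$ has demand 1, and OD pair $(2,3)$ has demand $M$. At equilibrium, the first pair uses only its two-arc path, of latency $1+B$. The direct arc is feasible as well.

A flow is determined by the amount $x\in[0,1]$ on arc $(1,2)$. Its savings are

$$1-x^{p+1}+B\,\frac{(M+1)^{p+1}-(M+x)^{p+1}}{(M+1)^p}-\varphi(1+B)(1-x).$$

As $M\to\infty$, they converge uniformly to

$$s(x):=1-x^{p+1}-m(1-x),\qquad\text{where}\quad m:=\varphi(1+B)-\gamma B=(\gamma+\nu)t^p-\nu.$$

The last equality follows from (2.2) and $1+\mu=(\gamma-\varphi)/(\theta-\varphi)$. We obtain

$$s(0)=(1-t^p)(1+\psi(t))>0,\qquad s(t)=(1-t)s(0)+t(1-t^p)=\sigma s(0).$$

Moreover, $s'(x)=m-\gamma x^p\le-\nu(1-t^p)\le0$ for $x\ge t$.

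If a $\theta$-stable flow uses the direct arc, then $\varphi(1+B)\le\theta(x^p+B)$, so $x\ge t$. If it does not, then $x=1$. Its savings are thus at most $\sigma s(0)+o(1)$. On the other hand, $S(f^\varphi)\ge s(0)-o(1)$. This proves (a).

For (b), give the direct arc the latency $\varphi(1+B)+s(0)y^p$ at load $y$. The equilibrium and the normal lengths do not change, and the savings now converge uniformly to $s(x)-s(0)(1-x)^{p+1}$. This limit vanishes at $x=0$. A $\theta$-fair flow with $x>0$ satisfies $x\ge t$, as before. Hence every $\theta$-fair flow saves at most $\sigma s(0)+o(1)$. Since $s$ is concave and $s(1)=0$, we have $s(1-y)\ge y\,s(0)$. Consequently,

$$S(f^\varphi)\ge s(0)\max_{0\le y\le1}(y-y^{p+1})-o(1)=\beta_p\,s(0)-o(1). \qquad ∎$$

Thus the constant in Theorem 2.1 cannot be increased for any choice of the parameters. (For $\theta=\gamma$ it is already 1.) If only $\theta$-fairness is required, the best share equals $\sigma$ for $\gamma=2$ and lies between $\sigma$ and $\sigma/\beta_p$ in general. Here $\beta_p\ge1/4$, and $\beta_p\to1$ as $p\to\infty$.

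We add two remarks, both for $\varphi<\theta<\gamma$.

(1) *Convexity cannot be dropped.* Fix $c\in(\theta,\gamma)$, and replace the constant latency in Lemma 2.3 by $\ell(y)=1+(c-1)y/(y+\varepsilon)$. This function is increasing and satisfies $\ell^*\le2\ell$. Both arcs have normal length 1. Since $\ell<c<\gamma$, the savings $S(f^\varphi)$ are bounded below by a positive number independent of $\varepsilon$. A $\theta$-fair flow with $y$ units on the new arc either has $y=1$ and negative savings, or satisfies $\ell(y)\le\theta$. In the latter case it saves at most $\gamma y\le\gamma\varepsilon(\theta-1)/(c-\theta)$.

(2) *Interpolated assignments keep no fixed share when $\varphi>1$.* Take two disjoint networks with unit demands. The first has an arc of constant latency, followed by parallel arcs with latencies $x^p$ and $\theta$. Choose the constant large enough that both paths are feasible. The second has parallel arcs with latencies $\varepsilon x^p$ and $\varepsilon$. In the second network, the interpolated assignment has unfairness $1+\alpha p$, so $\theta$-fairness forces $1+\alpha p\le\theta$. The first network then remains at equilibrium, and the total savings are at most $\varepsilon$. Since $\theta<\gamma$, the savings $S(f^\varphi)$ are again bounded below by a positive number independent of $\varepsilon$.

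## 3. EFFICIENCY

From now on, we work under the hypotheses of Theorem 2.1. As in [4, 7, 12], our flow is an equilibrium for modified costs. The modification used here depends on the user equilibrium and acts on both arcs and paths.

### 3.1. Guidance Costs

Let $\delta_a(x):=\ell_a(x)-\ell_a(f_a)$ be the change in the latency of arc $a$ relative to the equilibrium. The *guidance cost* of the arc is

$$\pi_a(x):=\min\Big\{\gamma\ell_a(x)+\nu\delta_a(x),\ \max\big\{\ell^*_a(x),\ \ell_a(x)+\nu\delta_a(x)\big\}\Big\}. \tag{3.1}$$

In words, the interval $[\ell_a,\gamma\ell_a]$ is shifted by $\nu\delta_a$, and the marginal cost is clipped to the shifted interval. Capping marginal costs is an idea from [4]. The term $\delta_a$ is a partial derivative of the Bregman distance to $f$ induced by the Beckmann potential, as in proximal methods [5].

Each $\pi_a$ is continuous and nondecreasing, and it may be negative. Put $\pi_P(x):=\sum_{a\in P}\pi_a(x_a)$. By (3.1) and (2.2),

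$$(1+\nu)\ell_P(x)-\nu\ell_P(f)\ \le\ \pi_P(x)\ \le\ \theta(1+\mu)\ell_P(x)-\nu\ell_P(f). \tag{3.2}$$

The term $-\nu\ell_P(f)$ favors paths of large normal length. We limit this advantage by a floor, and define the guidance cost of a path $P\in\mathcal P_k$ as

$$\Pi_P(x):=\max\big\{\pi_P(x),\ (1+\mu)\ell_P(x)-\nu L_k\big\}. \tag{3.3}$$

A flow $h$ on $\mathcal Q$ is *guided* if

$$\sum_{P\in\mathcal Q}\Pi_P(h)(x_P-h_P)\ge0\qquad\text{for all flows }x\text{ on }\mathcal Q. \tag{3.4}$$

**Lemma 3.1.** *A guided flow exists. If $h$ is guided, $Q,R\in\mathcal Q_k$, and $h_Q>0$, then $\Pi_Q(h)\le\Pi_R(h)$.*

**Proof.** Hartman and Stampacchia [10] proved that for every continuous map $F:X\to\mathbb R^n$ on a nonempty compact convex set $X\subseteq\mathbb R^n$, some $h\in X$ satisfies $F(h)\cdot(x-h)\ge0$ for all $x\in X$. Apply this to $\Pi$ on the polytope of flows on $\mathcal Q$. For the second claim, let $x$ in (3.4) arise from $h$ by moving the flow of $Q$ to $R$. ∎

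If $\theta=\gamma$, then $\mu=\nu=0$ and $\Pi_P$ is the marginal cost of $P$. The guided flows on $\mathcal P^\varphi$ are then exactly the constrained system optima.

### 3.2. Bounds for the Savings

Following the approach of Correa et al. [8], we combine the variational inequality with an estimate for each arc. In the next two lemmas, we fix an arc and omit its index. Thus $f$ is its equilibrium load, $g$ and $h$ are arbitrary nonnegative loads, and $c(x):=x\ell(x)$. We abbreviate $\pi:=\pi(h)$ and $\delta:=\ell(h)-\ell(f)$.

**Lemma 3.2.** *Let $w:=\eta f+\sigma g$. Then*

$$\eta\,c(f)+\sigma\,c(g)-c(h)\ \ge\ \pi\cdot(w-h).$$

**Proof.** Denote the left-hand side by $E$. Since $c$ is convex and $\eta+\sigma=1$, we have $E\ge\ell^*(h)(w-h)$. This proves the claim unless $(\pi-\ell^*(h))(w-h)>0$. For the two remaining cases, we use the identity

$$E=\ell(h)(w-h)-\eta f\delta+\sigma g\big(\ell(g)-\ell(h)\big). \tag{3.5}$$

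*Case 1: $\pi>\ell^*(h)$ and $w>h$.* By (3.1), $\pi=\ell(h)+\nu\delta$ and $\delta>0$. Hence $f<h<g$. Put $u:=h-f$ and $v:=g-h$, so that $w-h=\sigma v-\eta u$. Convexity of $\ell$ gives $\ell(g)-\ell(h)\ge\delta v/u$. By (3.5),

$$E-\pi\cdot(w-h)\ \ge\ \frac{\delta}{u}\,\big[\sigma gv-\eta fu-\nu u(w-h)\big].$$

Now $\sigma gv-\eta fu=h(w-h)+\sigma v^2+\eta u^2\ge\sigma v^2+\eta u^2$. The bracket is therefore at least

$$\sigma v^2-\nu\sigma uv+\eta(1+\nu)u^2=\sigma\Big(v-\frac{\nu u}{2}\Big)^2+\frac{\eta(\nu+2)^2-\nu^2}{4}\,u^2,$$

which is nonnegative by Lemma 2.2(b).

*Case 2: $\pi<\ell^*(h)$ and $w<h$.* By (3.1) and $\ell^*\le\gamma\ell$, we have $\pi=\gamma\ell(h)-\nu\Delta$, where $\Delta:=-\delta>0$. Hence $g<h<f$. By (3.5),

$$E-\pi\cdot(w-h)=\eta f\Delta-\sigma g\big(\ell(h)-\ell(g)\big)+\big(p\ell(h)-\nu\Delta\big)(h-w).$$

Convexity of $\ell$ gives $\Delta\ge\ell'(h)(f-h)$ and $\ell(h)-\ell(g)\le\ell'(h)(h-g)$. Thus

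$$\eta g\Delta-\sigma g\big(\ell(h)-\ell(g)\big)\ge-g\ell'(h)(h-w).$$

Put $z:=(h-g)/h\in(0,1]$. Since $h\ell'(h)\le p\ell(h)$, we have $p\ell(h)-g\ell'(h)\ge pz\ell(h)$. Together, these estimates yield

$$E-\pi\cdot(w-h)\ \ge\ \eta(f-g)\Delta+\big(pz\ell(h)-\nu\Delta\big)(h-w). \tag{3.6}$$

Let $t:=(h-g)/(f-g)$. Then $h-w=(f-g)(t-\eta)$, so $\eta<t<1$. Also $f/h=(1-z)+z/t$, and hence $(f/h)^p\le1-z+zt^{-p}$ because $p\ge1$. By (2.1), $\Delta\le z\ell(h)(t^{-p}-1)$. Equivalently,

$$pz\ell(h)-\nu\Delta\ge-\psi(t)\Delta.$$

Substituting into (3.6) and applying Lemma 2.2(a), we obtain

$$E-\pi\cdot(w-h)\ \ge\ (f-g)\,\Delta\,\big[\eta-(t-\eta)\psi(t)\big]\ \ge\ 0. \qquad ∎$$

To account for the floor in (3.3), we need to charge the load $g$ a price that may be higher than $\pi$. Define

$$\bar\pi_a(x):=\max\{\pi_a(x),\ \ell_a(x)+\mu\delta_a(x)\}.$$

The next lemma shows that this price can be charged without lowering $\sigma$.

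**Lemma 3.3.** *With $\bar\pi:=\bar\pi(h)$,*

$$\eta\,c(f)+\sigma\,c(g)-c(h)\ \ge\ \eta\pi f+\sigma\bar\pi g-\pi h.$$

**Proof.** If $\bar\pi=\pi$, this is Lemma 3.2. Suppose then that $\bar\pi=\ell(h)+\mu\delta>\pi$. We always have

$$\ell(h)+\mu\delta\ \le\ \max\{\ell^*(h),\ \ell(h)+\nu\delta\}. \tag{3.7}$$

Indeed, the first term of the maximum suffices if $\delta\le0$, and the second if $\delta\ge0$. The minimum in (3.1) must therefore be attained by its first term. Using (2.2) and $\theta>\varphi$, we get

$$\bar\pi\ >\ \pi\ =\ \theta(1+\mu)\ell(h)-\varphi\mu\,\ell(f)\ \ge\ \varphi\big[(1+\mu)\ell(h)-\mu\ell(f)\big]\ =\ \varphi\bar\pi.$$

As $\varphi\ge1$, this forces $\bar\pi<0$. Hence $\sigma c(g)\ge0\ge\sigma\bar\pi g$. Lemma 3.2, applied with 0 in place of $g$, gives $\eta c(f)-c(h)\ge\eta\pi f-\pi h$. Adding the two inequalities proves the claim. ∎

We now return to flows in the network.

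**Theorem 3.4.** *Every guided flow $h$ satisfies $S(h)\ge\sigma S(f^\varphi)$.*

**Proof.** Write $g:=f^\varphi$, and let $P\in\mathcal P_k$.

If $f_P>0$, then $\ell_P(f)=L_k$. By (3.2) and $\nu\ge\mu$, the floor in (3.3) is at most $\pi_P(h)$. Thus $\Pi_P(h)=\pi_P(h)$.

If $g_P>0$, then $\nu L_k=\mu\varphi L_k\ge\mu\ell_P(f)$. The floor is therefore at most

$$(1+\mu)\ell_P(h)-\mu\ell_P(f)=\sum_{a\in P}\big(\ell_a(h_a)+\mu\delta_a(h_a)\big).$$

Thus $\Pi_P(h)\le\sum_{a\in P}\bar\pi_a(h_a)$.

Finally, $\Pi_P(h)\ge\pi_P(h)$ for every path. We apply (3.4) to the flow $\eta f+\sigma g$, which is on $\mathcal P^\varphi\subseteq\mathcal Q$. The three estimates and Lemma 3.3 give

$$\begin{aligned}0&\le\sum_{P\in\mathcal Q}\Pi_P(h)\,(\eta f_P+\sigma g_P-h_P)\\&\le\sum_{a\in A}\big(\eta\,\pi_a(h_a)f_a+\sigma\,\bar\pi_a(h_a)g_a-\pi_a(h_a)h_a\big)\\&\le\eta\,C(f)+\sigma\,C(g)-C(h)\ =\ S(h)-\sigma S(g). \qquad ∎\end{aligned}$$

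## 4. FAIRNESS

The floor in (3.3) ensures that, up to a shift and a scaling common to all paths of an OD pair, the guidance cost of a path lies between its latency and $\theta$ times its latency. This gives the fairness bound.

**Theorem 4.1.** *Every guided flow $h$ is $\theta$-stable on $\mathcal Q$.*

**Proof.** Let $Q,R\in\mathcal Q_k$ with $h_Q>0$. By (3.2), $\ell_R(f)\ge L_k$, and $\theta\ge1$, both terms in the definition of $\Pi_R(h)$ are at most $\theta(1+\mu)\ell_R(h)-\nu L_k$. By (3.3) and Lemma 3.1,

$$(1+\mu)\ell_Q(h)-\nu L_k\ \le\ \Pi_Q(h)\ \le\ \Pi_R(h)\ \le\ \theta(1+\mu)\ell_R(h)-\nu L_k.$$

Hence $\ell_Q(h)\le\theta\ell_R(h)$. ∎

Lemma 3.1 and Theorems 3.4 and 4.1 together prove Theorem 2.1.

Because of the floor, the costs $\Pi_P$ are not additive over arcs, and Lemma 3.1 provides only existence. Omitting the floor leads to a separable convex program over the polytope that defines the constrained system optimum:

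$$\min\Big\{\sum_{a\in A}\int_0^{x_a}\pi_a(y)\,dy\ :\ x\text{ is a flow on }\mathcal P^\varphi\Big\}. \tag{4.1}$$

**Theorem 4.2.** *Under the hypotheses of Theorem 2.1, every optimal solution $h$ of (4.1) has the following properties.*

*(a) $S(h)\ge\sigma S(f^\varphi)$.*

*(b) If $Q,R\in\mathcal P_k^\varphi$ and $h_Q>0$, then $\ell_Q(h)\le\theta\ell_R(h)+(\varphi-1)L_k$. The additive term can be omitted whenever $\ell_Q(h)\ge\varphi L_k$.*

*(c) If $(\varphi-1)\ell_a(f_a)\le(\theta-1)\ell_a(0)$ for all $a\in A$, then $h$ is $\theta$-stable on $\mathcal P^\varphi$.*

**Proof.** The first-order optimality condition is $\sum_a\pi_a(h_a)(x_a-h_a)\ge0$ for all flows $x$ on $\mathcal P^\varphi$. Taking $x=\eta f+\sigma f^\varphi$ and summing Lemma 3.2 over the arcs proves (a).

For $Q$ and $R$ as in (b), the same condition gives $\pi_Q(h)\le\pi_R(h)$. By (3.2), $\ell_Q(f)\le\varphi L_k$, and $\ell_R(f)\ge L_k$,

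$$(1+\nu)\ell_Q(h)\ \le\ \theta(1+\mu)\ell_R(h)+\nu(\varphi-1)L_k.$$

Dividing by $1+\nu\ge1+\mu$ proves the first claim in (b). If $\ell_Q(h)\ge\varphi L_k$, then $\nu(\varphi-1)L_k=(\nu-\mu)\varphi L_k\le(\nu-\mu)\ell_Q(h)$, which proves the second.

Under the assumption of (c), every arc satisfies

$$\big[\gamma\ell_a(h_a)+\nu\delta_a(h_a)\big]-\big[\ell_a(h_a)+\mu\delta_a(h_a)\big]=(\theta-1)(1+\mu)\ell_a(h_a)-(\varphi-1)\mu\,\ell_a(f_a)\ \ge\ 0.$$

Together with (3.7), this shows that $\bar\pi_a(h_a)=\pi_a(h_a)$. As in the proof of Theorem 3.4, every feasible path satisfies $\pi_P(h)\le\Pi_P(h)\le\sum_{a\in P}\bar\pi_a(h_a)$. Hence $\Pi_P(h)=\pi_P(h)$ on $\mathcal P^\varphi$. So $h$ is a guided flow on $\mathcal P^\varphi$, and Theorem 4.1 applies. ∎

The condition in (c) always holds for $\varphi=1$. For $\varphi=1.02$ and $\theta=2$, it asks that no arc take more than 50 times its free-flow time at equilibrium.

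## 5. SUMMARY AND CONCLUSION

For latencies in $\mathcal L_\gamma$ and equilibrium normal lengths, the unfairness bound $\gamma$ of constrained system-optimal routing can be lowered to any $\theta>\varphi$, while keeping a share $\sigma(\gamma,\varphi,\theta)$ of the savings on every instance. The share is best possible for $\theta$-stable flows. Neither convexity nor the condition $\theta>\varphi$ can be removed.

Two questions remain open. For $\gamma>2$, the best share for flows that need only be $\theta$-fair has been determined here only up to the factor $1/\beta_p$. Such flows may leave a fast path unused, an option that our construction does not exploit. It is also open whether a flow with the full guarantee of Theorem 2.1 can be found by convex programming when the condition of Theorem 4.2(c) fails.
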